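# Doubly logarithmic bounds for exact convex minimization on the convex hull of a point set by affine minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a differentiable convex function that can be minimized exactly on every affine subspace of $R^n$. We show that an exact minimizer on the convex hull of $m$ points can be found with a number of such affine minimizations that is polynomial in $m$ and $\log\log(4/\delta)$. Here $\delta$ is the smallest positive barycentric coordinate of any one optimal solution, and it need not be known. The remaining work, in unit-cost real arithmetic, is polynomial in the same quantities and $n$. No strict convexity, Lipschitz constant or nondegeneracy is required. The method uses a recent polynomial algorithm for fixed points in the maximum norm. A second method does not depend on that algorithm. It needs only $O(n^5\log(n+1)(\log m+\log\log(4/\delta)))$ affine minimizations, where $\delta$ now refers to a solution with at most $n+1$ positive coordinates, but its remaining work is not polynomial. For deterministic methods the term $\log m$ is necessary.

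**Keywords** Convex hull · Barycentric coordinates · Finite termination · Affine minimization · Nonexpansive maps

## 1 Formulation of the problem

Let $z^1,\dots,z^m\in R^n$, $m\ge2$, be given. We write $\mathcal Z$ for the set of these points and $Z$ for the matrix having them as columns. For a differentiable convex $f:R^n\to R$ we want to solve

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{co}\mathcal Z. \tag{1}$$

In barycentric coordinates this reads

$$\text{minimize } g(\alpha):=f(Z\alpha)\quad\text{subject to }\alpha\in\Lambda:=\Big\{\alpha\in R^m:\alpha\ge0,\ \sum_j\alpha_j=1\Big\}. \tag{2}$$

The optimal value is denoted by $f^*$. A point $x\in\operatorname{co}\mathcal Z$ is optimal iff

$$\langle\nabla f(x),z^j-x\rangle\ge0,\qquad j=1,\dots,m. \tag{3}$$

Botkin and Stoer (2005) solve (2) by gradient evaluations, exact line searches and minimizations on the affine hulls of faces of $\Lambda$. Their theorem says that the process is finite when $f$ is a strictly convex quadratic. The proof rests on the fact that faces do not recur, and it gives no polynomial estimate. Our aim is a quantitative termination theorem that is not restricted to quadratics.

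We assume throughout that *$f$ attains its minimum on every affine subspace*. This holds, for instance, if its level sets are bounded. A *call* takes an affine subspace, possibly a single point, and returns some minimizer $x$ on it together with $f(x)$ and $\nabla f(x)$. A repeated call is given the same answer. An *operation* is an exact arithmetic operation, square root or comparison of real numbers. We do not count bits.

Finite methods based on affine minimization go back to Wolfe (1976) for the nearest point problem, and to von Hohenbalken (1977) and Higgins and Polak (1990) for pseudoconvex functions. Wolfe's method can take exponentially many steps (De Loera et al. 2020; Disser and Mosis 2026). Quadratic problems can be solved in time polynomial in the bit length (Kozlov et al. 1979). For nonnegative least squares, Fujishige et al. (2023) bound active set methods in terms of the dimensions, norm and circuit imbalance of the matrix. Both results use the quadratic structure.

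Two kinds of estimates apply more widely. Randomized methods for abstract optimization problems (Clarkson 1995; Gärtner 1995) have bounds that do not depend on the numerical data but are only subexponential in the dimension. Cutting plane methods reach relative accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ gradients. With values and gradients alone, the order $\log(1/\varepsilon)$ cannot be improved (Nemirovski and Yudin 1983).

For $\alpha\in\Lambda$ put

$$\delta(\alpha):=\min\{\alpha_j:\alpha_j>0\},\qquad \ell(\alpha):=\log\log\frac4{\delta(\alpha)}\ge1,$$

where $\log$ has base 2. We prove the following.

* For any optimal $\alpha^*$, Algorithm 1 stops at an exact solution after a number of calls polynomial in $m,\ell(\alpha^*)$ and a number of operations polynomial in $m,n,\ell(\alpha^*)$. It reaches relative accuracy $\varepsilon\le1$ with work polynomial in $m,n,\log\log(4/\varepsilon)$, uniformly in $f$ and $\mathcal Z$ (Theorem 1).
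* For any optimal $\alpha^*$ with at most $n+1$ positive components, Algorithm 2 stops at an exact solution after $O(n^5\log(n+1)(\log m+\ell(\alpha^*)))$ calls. The work between calls is finite but not polynomial (Theorem 2).

Thus the bounds stay polynomial even when the solution has doubly exponentially small coordinates. Both algorithms are new; we make no assertion about the running time of the method of Botkin and Stoer. Our bounds for exact termination are not strongly polynomial, and we do not decide whether $\ell(\alpha^*)$ can be removed.

Algorithm 1 bounds one coordinate at a time by means of diagonal scalings, an idea that Chubanov (2015) used for linear systems. The logarithms of the scaling factors are found as an approximate fixed point of a nonexpansive map. Such maps are related to linear inequalities in logarithmic scale by Akian et al. (2012). OpenAI (2026) recently gave a polynomial algorithm for contractions in the maximum norm, as well as a strongly polynomial algorithm for linear programming. We use the fixed point result in the form stated by Lu et al. (2026). Our contribution to Theorem 1 is the reduction to it of problem (1), with $f$ known only through calls.

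Section 2 contains the basic procedure, sections 3 and 4 the two algorithms, and section 5 two examples.

## 2 A procedure for minimizing near a polytope

It is convenient to work with cones. For $(x,\tau)\in R^n\times R$ let $F(x,\tau):=f(x/\tau)$ if $\tau>0$, and $F(x,\tau):=+\infty$ otherwise. In this section $T:R^r\to R^{n+1}$ is a given linear map and $G:=F\circ T$. Convexity of $f$ gives

$$G(tv)=G(v)\quad(t>0),\qquad G(u+v)\le\max\{G(u),G(v)\}. \tag{4}$$

**Proposition 1** *For a linear subspace $A\subseteq R^r$, at most one call yields $p\in A$ and $q\perp A$ such that $\langle q,v\rangle>0$ for all $v\in R^r$ with $G(v)<G(p)$.*

*Proof* Write $Tv=(Xv,\tau(v))$. If $\tau$ vanishes on $A$, take $p=0$ and define $q$ by $\langle q,v\rangle=\tau(v)$.

Otherwise let $x=Xp$, with $p\in A$ and $\tau(p)=1$, minimize $f$ on $\{Xv:v\in A,\ \tau(v)=1\}$. Define $q$ by

$$\langle q,v\rangle=\langle\nabla f(x),\tau(v)x-Xv\rangle .$$

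For $v\in A$, the vector $\tau(v)x-Xv$ is parallel to this affine subspace, so $q\perp A$. If $G(v)<G(p)$, then $\tau(v)>0$ and convexity gives $\langle q,v\rangle\ge\tau(v)(G(p)-G(v))>0$. □

Let $Q\subset R^r$ be a nonempty polytope with $|v|\le R$ on $Q$, and let $0<\omega\le R$. We look for a point within distance $\omega$ of $Q$ that is at least as good as *every* point of $Q$. No error in the value is allowed.

We run the ellipsoid method until it exhibits a direction in which the set of better points is thin (compare Grötschel et al. 1988). From then on we minimize exactly along that direction.

By (4) we may rescale so that $R=1$. Put $\rho:=\omega/3$ and $\eta:=\rho^2/(10r)$. For a finite $H\subset R^r$ let

$$C(H):=\{v:\langle h,v\rangle>0\text{ for all }h\in H\}.$$

**Procedure A**

*Step 0:* Choose $p\in Q$ and set $H:=\emptyset$, $V:=\{0\}$.

*Step 1:* Apply Proposition 1 to $V$, obtaining $p^0,q^0$. If $G(p^0)<G(p)$, stop. Add $q^0$ to $H$. If $q^0=0$, stop. Let $\pi$ be the orthogonal projection onto $V^\perp$, let $d:=\dim V^\perp$, and let $E$ be the ball of radius 2 about $0$ in $V^\perp$.

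*Step 2:* Repeat the following $\lceil2d(d+1)\ln(4/\eta)\rceil$ times. Let $c$ be the center of $E$ and $c'$ its nearest point in $Q$. Use the first case that applies.

* (a) If $|c'-c|>2\rho$, set $a:=\pi(c'-c)$.
* (b) If $\langle q^0,c\rangle\le0$, set $a:=q^0$.
* (c) Apply Proposition 1 to $V+\operatorname{span}\{c\}$, obtaining $q'$ and $p'=tc+v'$ with $v'\in V$. If $G(p')<G(p)$, check whether $t>0$ and $|v'|\le\rho t$; if so set $p:=p'/t$, and if not stop. Unless the procedure has stopped, add $q'$ to $H$ and set $a:=q'$.

If $a=0$, stop. Otherwise replace $E$ by the smallest ellipsoid in $V^\perp$ containing $\{w\in E:\langle a,w-c\rangle\ge0\}$.

*Step 3:* Find a unit vector $e\in V^\perp$ with $|\langle e,w-w'\rangle|\le\eta$ for all $w,w'\in E$. Set $V:=V+\operatorname{span}\{e\}$ and go to Step 1.

**Proposition 2** *Procedure A stops with*

$$\operatorname{dist}(p,Q)\le\omega,\qquad\{v:G(v)<G(p)\}\subseteq C(H),\qquad C(H)\cap Q=\emptyset .$$

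*In particular, $G(p)\le G(v)$ for all $v\in Q$. The procedure needs $O(r^3\log(2rR/\omega))$ calls and nearest point computations, each accompanied by a number of operations polynomial in $r$ and $n$.*

*Proof* We first show that Step 3 can be carried out. In orthonormal coordinates of $V^\perp$ write $E=\{w:(w-c)^TB(w-c)\le1\}$. A central cut multiplies the volume by at most $\exp(-1/(2d+2))$. After Step 2 we therefore have $\det B\ge(4/\eta^2)^d$, and Hadamard's inequality gives an index $j$ with $B_{jj}\ge4/\eta^2$. The $j$-th column $b$ of $B$ satisfies $|b|\ge B_{jj}$ and $|\langle b,w-w'\rangle|\le2\sqrt{B_{jj}}$ for $w,w'\in E$. So $e=b/|b|$ will do.

If $V=R^r$, then $q^0=0$. Hence the procedure stops after at most $r$ executions of Step 3, which gives the count.

At all times $\operatorname{dist}(p,Q)\le3\rho$, and $G(p)$ never increases. A vector enters $H$ only if the point obtained with it has value at least the current $G(p)$. By Proposition 1 the asserted inclusion holds at all times.

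Suppose that some $v^*\in Q$ lies in the final cone $C(H)$, and hence in all the earlier ones. We show that none of the stops can then occur, which is a contradiction. Along with this we prove by induction that every vector $e$ chosen in Step 3 satisfies, from that time on,

$$|\langle e,v\rangle|\le(\eta/\rho)|v|\qquad\text{for }v\in C(H). \tag{5}$$

Consider one pass through Steps 1–3. The earlier vectors $e$ form an orthonormal basis of $V$. By (5), the component $v_V$ of $v$ in $V$ satisfies

$$|v_V|\le(\rho/10)|v|\qquad\text{for }v\in C(H). \tag{6}$$

If $G(p^0)<G(p)$, then $p^0$ is a nonzero element of $V\cap C(H)$, contrary to (6). If $q^0=0$, then $C(H)$ becomes empty. So there is no stop in Step 1.

In case (c), assume $G(p')<G(p)$. Then $p'\in C(H)$, so $0<\langle q^0,p'\rangle=t\langle q^0,c\rangle$ and $t>0$. Since $|c|\le1+2\rho\le3$, (6) gives $|v'|\le(\rho/10)(3t+|v'|)$, and therefore $|v'|\le\rho t$. So there is no stop in (c).

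Now let $Y:=\{v\in C(H):|v-v^*|\le\rho\}$, with the current $H$. This set contains $v^*$ and can only shrink. For $v\in Y$ and $w=\pi v$ we have $|w|\le2$, and $\operatorname{dist}(w,Q)\le2\rho$ by (6). In case (a),

$$\langle a,w-c\rangle=\langle c'-c,w-c\rangle\ge|c'-c|\,(|c'-c|-2\rho)>0 .$$

In cases (b) and (c) we have $a\in H\cap V^\perp$ and $\langle a,c\rangle\le0$, so again $\langle a,w-c\rangle>0$. Thus $a\ne0$, and $\pi Y\subseteq E$ throughout Step 2.

Finally, let $v\in C(H)$ in Step 3. Both $v^*$ and $v^*+\rho v/|v|$ belong to $Y$. The choice of $e$ gives $\rho|\langle e,v\rangle|/|v|\le\eta$, which is (5). □

## 3 An algorithm based on eliminating points

Fix a nonempty $S\subseteq\{1,\dots,m\}$ and an integer $k\ge1$, and put $W:=2^k$. Vectors in $R^S$ are extended by zeros, and $\Lambda_S:=\Lambda\cap R^S$. The function $\hat g(\xi):=F(Z\xi,\sum_j\xi_j)$ agrees with $g$ on $\Lambda$ and has the properties (4).

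In this section *polynomial work* means a number of calls polynomial in $m,k$ and a number of operations polynomial in $m,n,k$.

For $y\in\mathbb Z^S$ and $i\in S$ define

$$\Lambda_S(y,i):=\{\alpha\in\Lambda_S:\alpha_j\le2^{1+y_j-y_i}\alpha_i\text{ for all }j\in S\}.$$

**Proposition 3** *For $y\in\{-W,\dots,0\}^S$ and $i\in S$, polynomial work yields $\xi\in R^S$ such that*

$$\xi_i>0,\qquad\xi_j\ge-\frac{2^{y_j-y_i}}{2m}\,\xi_i\quad(j\in S), \tag{7}$$

*and $\hat g(\xi)\le g(\alpha)$ for all $\alpha\in\Lambda_S(y,i)$.*

*Proof* Compute $D:=\operatorname{diag}(2^{y_j})$ by repeated squaring. Apply Procedure A with

$$G(v)=\hat g(Dv),\quad Q=\{v\in R^S:v_i=1,\ 0\le v_j\le2\ (j\ne i)\},\quad R=2m,\quad\omega=\frac1{4m}.$$

Nearest points in this box are found coordinatewise. The result satisfies $p_i\ge1/2$ and $p_j\ge-1/(4m)$, so $\xi:=Dp$ satisfies (7). Every $\alpha\in\Lambda_S(y,i)$ has $\alpha_i>0$ and is a positive multiple of a point of $DQ$. Proposition 2 and (4) complete the proof. □

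The next step uses the following result, which is not needed in section 4.

**Fixed point algorithm** (OpenAI 2026; in this form Lu et al. 2026, Lemma 4) *Let $\Psi:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm and given by a dyadic evaluation oracle. A deterministic algorithm finds a dyadic $w$ with $\|\Psi(w)-w\|_\infty\le2^{-q}$. Its number of bit operations, including the lengths of all queries and answers, is polynomial in $d$ and $q$.*

**Proposition 4** *There is a deterministic procedure $\mathrm{Test}(\lambda)$, $\lambda\in R$, which with polynomial work returns either*

(a) *a point $\beta\in\Lambda_S$ with $g(\beta)\le\lambda$, or*

(b) *an index $i\in S$ such that $\alpha_i\le2^{1-W}$ for all $\alpha\in\Lambda_S$ with $g(\alpha)\le\lambda$.*

*It uses $\lambda$ only in comparisons "$\mu\le\lambda$" with computed real numbers $\mu$.*

*Proof* We attach signs to the pairs $(y,i)$, build a nonexpansive map from them, and read off the answer at an approximate fixed point.

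*Signs.* The sign $+1$ is *justified* at $(y,i)$ if we hold a vector $\xi$ with (7) and $\hat g(\xi)\le\lambda$. The sign $-1$ is justified if $g>\lambda$ on $\Lambda_S(y,i)$. Proposition 3, followed by the comparison $\hat g(\xi)\le\lambda$, justifies one of the two.

Write $y\preceq_iy'$ if $y_j-y_i\le y'_j-y'_i$ for all $j\in S$. This relation is transitive. If $y\preceq_iy'$, a justification of $+1$ at $(y,i)$ is also one at $(y',i)$, and a justification of $-1$ at $(y',i)$ is also one at $(y,i)$.

We keep a table of signs $s_i(y)$, initially empty. A missing entry is filled by the first of the following rules that applies.

1. If the table has $s_i(y')=+1$ with $y'\preceq_iy$, enter $+1$.
2. If it has $s_i(y')=-1$ with $y\preceq_iy'$, enter $-1$.
3. Enter the sign obtained from Proposition 3.

All entries are justified. By transitivity, the table never contains $s_i(y)=+1$ and $s_i(y')=-1$ with $y\preceq_iy'$. So at each moment it extends to functions $s_i:\mathbb Z^S\to\{\pm1\}$ that are nondecreasing for $\preceq_i$: take $+1$ exactly at the points that lie $\preceq_i$-above a stored $+1$.

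*The map.* Let $\mathbf 1=(1,\dots,1)^T$. For any such extension and $w\in R^S$, put

$$\bar s(w):=\int_0^1s(\lfloor w+t\mathbf1\rfloor)\,dt,\qquad\Phi(w):=w+\tfrac12\bar s(w),$$

where rounding is coordinatewise.

The map $\varphi(y):=y+\frac12s(y)$ preserves the coordinatewise order on $\mathbb Z^S$. Indeed, let $y\le y'$. If $y_i=y_i'$, then $y\preceq_iy'$. Otherwise $y'_i-y_i\ge1$, which compensates for any change of sign. Since $\Phi(w)=\int_0^1\varphi(\lfloor w+t\mathbf1\rfloor)\,dt$, the map $\Phi$ preserves order too.

Further, $s(y+\mathbf1)=s(y)$, so the integrand defining $\bar s$ has period 1. Hence $\Phi(w+c\mathbf1)=\Phi(w)+c\mathbf1$ for real $c$. Applying $\Phi$ to $w-c\mathbf1\le w'\le w+c\mathbf1$ with $c=\|w-w'\|_\infty$ shows that $\Phi$ is nonexpansive (Crandall and Tartar 1980). The same holds for the map $\Psi$ of $[-W,0]^S$ into itself obtained by truncating each coordinate of $\Phi$ to $[-W,0]$.

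For a dyadic $w$ in this box, call the points $\lfloor w+t\mathbf1\rfloor$, $0\le t<1$, its *neighbors*. There are at most $m+1$ of them, and each occurs on an interval of positive dyadic length. They lie in $\{-W,\dots,0\}^S$ and in $\lfloor w\rfloor+\{0,1\}^S$. Thus $\Psi(w)$ is dyadic and is computed exactly from at most $m(m+1)$ entries.

Rescale the box to $[-1,1]^S$ and run the fixed point algorithm with $q=k+1$, filling the table as required. At every moment, all answers given so far are values of one nonexpansive map, namely that of an extension of the current table. The algorithm therefore stops within its time bound, at some point $w$.

Fill in the entries for the neighbors of $w$. The whole run is also a run on the map of the final table, so $\|\Psi(w)-w\|_\infty\le1/4$. With $u:=\lfloor w\rfloor$ this gives

$$\bar s_i(w)=-1\ \Rightarrow\ u_i=-W,\qquad\quad\bar s_i(w)=1\ \Rightarrow\ u_i\ge-1. \tag{8}$$

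Note also that $|(y_j-y_i)-(u_j-u_i)|\le1$ for every neighbor $y$.

*First case: $\bar s_i(w)>-1$ for all $i\in S$.* Each $i$ has the sign $+1$ at some neighbor. Scale the corresponding vector $\xi^i$ so that $\xi^i_i=2^{u_i}$. By (7), $\xi^i_j\ge-2^{u_j}/m$. Hence $\xi:=\sum_{i\in S}\xi^i$ is positive on $S$, and $\hat g(\xi)\le\lambda$ by (4). Return $\beta:=\xi/\sum_j\xi_j$.

*Second case: $\bar s_i(w)=-1$ for some $i$.* Return the first such $i$. To verify (b), let $\alpha\in\Lambda_S$ with $g(\alpha)\le\lambda$, and let $i'$ maximize $2^{-u_j}\alpha_j$ over $j\in S$. Then $\alpha\in\Lambda_S(y,i')$ for every neighbor $y$, so $-1$ is justified at none of the pairs $(y,i')$. Therefore $\bar s_{i'}(w)=1$, and (8) yields

$$\alpha_i\le2^{u_i-u_{i'}}\alpha_{i'}\le2^{1-W}. \qquad\square$$

Bisection on $\lambda$ would be too slow and would not give an exact answer. We use the parametric search of Megiddo (1979) instead.

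**Proposition 5** *Polynomial work yields $\beta\in\Lambda_S$ and $i\in S$ such that*

$$\alpha\in\Lambda_S,\quad g(\alpha)<g(\beta)\quad\Longrightarrow\quad\alpha_i\le2^{1-W}.$$

*Proof* Start with a vertex $\beta$ of $\Lambda_S$ and with $\lambda^-:=-\infty$, $\lambda^+:=g(\beta)$. Simulate Test without specifying $\lambda$. When a comparison "$\mu\le\lambda$" arises with $\lambda^-<\mu<\lambda^+$, first make a separate run of $\mathrm{Test}(\mu)$.

* If that run returns a point, take it as $\beta$ and set $\lambda^+:=\mu$.
* If it returns an index, set $\lambda^-:=\mu$.

In all cases we now have $\mu\le\lambda^-$ or $\mu\ge\lambda^+$, and we answer "yes" or "no" accordingly.

Throughout, $g(\beta)\le\lambda^+$ and $\lambda^-<\lambda^+$. The simulation agrees with $\mathrm{Test}(\lambda)$ for every real $\lambda$ with $\lambda^-\le\lambda<\lambda^+$. It makes at most one comparison per table entry, so the number of separate runs is polynomial in $m$ and $k$.

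The simulation ends with an index. Indeed, if the final $\lambda^-$ is finite, the simulation agrees with $\mathrm{Test}(\lambda^-)$, which returned an index. If $\lambda^-=-\infty$, it agrees with $\mathrm{Test}(\lambda)$ for $\lambda<f^*$, where (a) is impossible. The index satisfies (b) for all $\lambda<\lambda^+$ sufficiently close to $\lambda^+$. Since $g(\beta)\le\lambda^+$, the assertion follows. □

**Algorithm 1**

*Step 0:* Set $\beta:=\mathbf1/m$ and $k:=1$.

*Step 1:* Set $S:=\{1,\dots,m\}$.

*Step 2:* Apply Proposition 5 to $S$ and $k$, obtaining $\beta'$ and $i$. If $g(\beta')<g(\beta)$, set $\beta:=\beta'$. Remove $i$ from $S$. Repeat this step until $S$ is empty.

*Step 3:* Set $x^k:=Z\beta$. If $x^k$ satisfies (3), stop. Otherwise set $k:=k+1$ and go to Step 1.

**Theorem 1** *Let $f$ be differentiable and convex, and let it attain its minimum on every affine subspace. Let $\alpha^*$ be any optimal solution of (2).*

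(a) *Algorithm 1 stops, for some $k\le\lceil\ell(\alpha^*)\rceil$, with optimal solutions $\beta$ of (2) and $x^k$ of (1). The number of calls is polynomial in $m,\ell(\alpha^*)$, and the number of operations is polynomial in $m,n,\ell(\alpha^*)$.*

(b) *Each iterate $x^k$ is obtained with a number of calls polynomial in $m,k$ and a number of operations polynomial in $m,n,k$. With $\bar z:=\frac1m\sum_jz^j$ it satisfies*

$$f(x^k)-f^*\le4m\,2^{-2^k}\,\big(f(\bar z)-f^*\big).$$

*The polynomials do not depend on $f$ or $\mathcal Z$.*

*Proof* One round of Steps 1–3 applies Proposition 5 exactly $m$ times, so the first $k$ rounds take polynomial work. We claim that

$$f(x^k)\le g(\alpha)\qquad\text{for all }\alpha\in\Lambda\text{ with }\delta(\alpha)>2^{1-2^k}. \tag{9}$$

Suppose that such an $\alpha$ has $g(\alpha)<f(x^k)$. Then $g(\alpha)<g(\beta')$ for every $\beta'$ of round $k$. As long as $\alpha\in\Lambda_S$, the removed index satisfies $\alpha_i\le2^{1-2^k}$ and hence $\alpha_i=0$. So the support of $\alpha$ stays in $S$. This is impossible, because $S$ becomes empty.

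If $k\ge\ell(\alpha^*)$, then $2^{1-2^k}\le\delta(\alpha^*)/2$. By (9), $x^k$ is optimal and passes the test (3). This proves (a).

For (b) put $\varepsilon:=4m2^{-2^k}$. If $\varepsilon\ge1$, use $f(x^k)\le f(\bar z)$. Otherwise (9) applies to $\alpha:=(1-\varepsilon)\alpha^*+\varepsilon\mathbf1/m$, and convexity gives $g(\alpha)\le f^*+\varepsilon(f(\bar z)-f^*)$. □

## 4 A modification for large point sets

We now reduce the number of calls when $m$ is much larger than $n$, at the price of more computation between calls. We keep an explicit list of candidates and discard a fixed fraction of them at each step, as Chen et al. (2024) do for contractions.

Let $N:=n+1$ and $a^j:=(z^j,1)\in R^N$. Choose $J\subseteq\{1,\dots,m\}$ with $1\le|J|\le N$ and exponents $e_j\in\{1,\dots,W\}$, $j\in J$. The set

$$\Big\{\sum_{j\in J}t_j2^{-e_j}a^j:1\le t_j\le2\Big\}$$

is called a *cell*, and the vectors $2^{-e_j}a^j$ are its *generators*. There are at most $(mW+1)^N$ cells. If $\alpha\in\Lambda$ has at most $N$ positive components and $\delta(\alpha)\ge2^{-W}$, then $(Z\alpha,1)$ lies in a cell.

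Consider a list of $M\ge1$ cells, and let $U_c$ be the list of generators of the cell $c$. For weights $w_c\ge0$ put

$$A(w):=\sum_cw_c\sum_{u\in U_c}uu^T,\qquad\sigma_c(w):=w_c\sum_{u\in U_c}u^TA(w)^+u,\qquad\kappa:=\frac{4N}M,$$

where $A^+$ is the pseudoinverse. The following is a block version of the reweighting of leverage scores by Cohen et al. (2015).

**Proposition 6** *There are weights $w_c\in\{0,1,\frac12,\frac14,\dots\}$, more than $M/2$ of them equal to 1, with $\sigma_c(w)\le\kappa$ for all $c$.*

*Proof* We have $\sum_c\sigma_c=\operatorname{rank}A\le N$. For $u$ in the range of $A$,

$$u^TA^+u=\sup_h\,(2\langle h,u\rangle-h^TAh).$$

The right side is nonincreasing and lower semicontinuous in $A$.

Start with all weights equal to 1. Visit the cells cyclically without end, and halve $w_c$ whenever $\sigma_c>\kappa$ at a visit. A halving leaves $\sigma_c>\kappa/2$ and decreases no other $\sigma_{c'}$. So a cell that has once been halved keeps $\sigma_c>\kappa/2$, and fewer than $2N/\kappa=M/2$ cells are ever halved.

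The weights converge. A cell halved infinitely often has limit weight 0, and hence $\sigma_c=0$ in the limit. Any other cell has $\sigma_c\le\kappa$ at all late visits, and lower semicontinuity gives the same bound in the limit. □

Such weights can be found in finitely many operations, and without calls, by enumerating the countably many possibilities.

**Proposition 7** *With $O(N^3\log N)$ calls and finitely many operations, one finds $\beta\in\Lambda$ and at least $M/(8N)$ cells of the list on which $F\ge g(\beta)$.*

*Proof* Take the weights of Proposition 6, and consider only the cells of positive weight. Factor $A(w)=TT^T$ with $T$ of full column rank $r\le N$. To each generator $u$ of such a cell $c$ assign the vector $b\in R^r$ with $Tb=\sqrt{w_c}\,u$. Let $B_c$ be the list of these vectors for $c$. There are at most $NM$ vectors in all, and

$$\sum_bbb^T=I,\qquad\sum_{b\in B_c}|b|^2=\sigma_c\le\kappa. \tag{10}$$

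Put $\theta:=1/(12N)$ and apply Procedure A to $G=F\circ T$ with

$$Q=\Big\{\sum_bt_bb:\theta\le t_b\le1\Big\},\qquad R=\sqrt{NM},\qquad\omega=\frac\theta{2\sqrt\kappa}.$$

The radius $R$ is valid by (10), and $R/\omega=48N^2$. This gives the number of calls. Nearest points in $Q$ require only finitely many operations.

The resulting $p$ differs from a point of $Q$ by a vector $v$ with $|v|\le\omega$. By (10), $v=\sum_b\langle v,b\rangle b$ with $|\langle v,b\rangle|\le\theta/2$. Hence $p$ is a positive combination of the vectors $b$, and $Tp$ is a nonzero nonnegative combination of the $a^j$. Normalizing it gives $\beta\in\Lambda$ with $g(\beta)=G(p)$.

Up to a positive factor, the cell $c$ is the image under $T$ of $Q_c:=\{\sum_{b\in B_c}t_bb:1\le t_b\le2\}$. Select $c$ if $Q_c\cap C(H)=\emptyset$; this is a question about finitely many linear inequalities. By Proposition 2, $F\ge g(\beta)$ on every selected cell. It remains to count these cells.

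If $C(H)$ is empty, more than $M/2$ cells are selected. Otherwise separate the open convex cone $C(H)$ from $Q$. This gives a unit vector $h$ with $\langle h,\cdot\rangle>0$ on $C(H)$ and $\langle h,\cdot\rangle\le0$ on $Q$. Let $P_c^+$ and $P_c^-$ be the sums of the positive and of the negative parts of $\langle h,b\rangle$ over $b\in B_c$. Maximizing $\langle h,\cdot\rangle$ on $Q$ gives

$$\sum_cP_c^+\le\theta\sum_cP_c^-\le\theta\sqrt{NM}.$$

If $c$ is not selected, then $\langle h,\cdot\rangle$ is positive somewhere on $Q_c$, so $P_c^-<2P_c^+$. Summing over the cells that are not selected, we get

$$\sum_c\sum_{b\in B_c}\langle h,b\rangle^2\le\sqrt\kappa\sum_c(P_c^++P_c^-)\le3\theta\sqrt{\kappa NM}=\tfrac12 .$$

By (10), the same sum over all cells equals 1, and one cell contributes at most $\kappa$. So at least $1/(2\kappa)=M/(8N)$ cells are selected. □

**Algorithm 2**

*Step 0:* Choose $\beta\in\Lambda$ and set $k:=\lceil\log m\rceil$.

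*Step 1:* List all cells for $W=2^k$.

*Step 2:* Apply Proposition 7 and delete the selected cells. Replace $\beta$ by the new point if that point is better. Repeat this step until the list is empty.

*Step 3:* If $Z\beta$ satisfies (3), stop. Otherwise set $k:=2k$ and go to Step 1.

**Theorem 2** *Let $f$ be as in Theorem 1, and let $\alpha^*$ be any optimal solution of (2) with at most $n+1$ positive components. Algorithm 2 stops at an optimal solution after finitely many operations and*

$$O\big(n^5\log(n+1)\,(\log m+\ell(\alpha^*))\big)$$

*calls.*

*Proof* Such an $\alpha^*$ exists by Carathéodory's theorem. Each execution of Step 2 multiplies the length of the list by at most $1-1/(8N)$. Since $k\ge\log m$, the list is empty after $O(N^2k)$ executions, that is, after $O(kN^5\log N)$ calls. At that time $F\ge g(\beta)$ on every cell.

If $k\ge\ell(\alpha^*)$, some cell contains $(Z\alpha^*,1)$, so $\beta$ is optimal. The values of $k$ used up to that point have sum $O(\log m+\ell(\alpha^*))$. □

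*Remark 1* Except in Theorem 1(b), convexity was used only through (3), (4) and the implication $f(x')<f(x)\Rightarrow\langle\nabla f(x),x'-x\rangle<0$. Theorems 1(a) and 2 therefore also hold for differentiable pseudoconvex functions that attain their minimum on every affine subspace.

## 5 Examples

For a strictly convex quadratic $f$, a call amounts to solving linear equations. In the setting of Botkin and Stoer, Theorem 1 thus bounds the entire computation by a polynomial in $m,n,\ell(\alpha^*)$. The first example shows what the second logarithm gains for higher degrees.

*Example 1* Let $f$ be a convex polynomial of degree at most $D$, where $D\ge2$, that attains its minimum on every affine subspace. Suppose that its coefficients and the entries of $Z$ are integers of at most $L$ bits. Then *Algorithm 1 solves (1) exactly with a number of calls and operations polynomial in $m$, $n$, $\log D$ and $\log L$.*

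We use the following bound (Basu et al. 2006, Chap. 13). A nonempty subset of $R^d$ defined by sign conditions on integer polynomials of degree at most $D$ and bit size at most $\tau$ contains a point of norm at most $2^{\tau D^{O(d)}}$.

Let $J$ be the support of an optimal solution. Apply the bound to the set of $(\alpha,t)\in R^{m+1}$ such that $\alpha\in\Lambda_J$, the point $Z\alpha$ satisfies (3), and $t\alpha_j\ge1$ for $j\in J$. Here $\tau$ is polynomial in $m,n,D,L$. We obtain an optimal $\alpha^*$ with $\delta(\alpha^*)\ge2^{-\tau D^{O(m)}}$, so

$$\ell(\alpha^*)=O(m\log D+\log(nL)).$$

A bound proportional to $\log(1/\delta(\alpha^*))$ would give only an exponential estimate by this argument.

*Example 2* The term $\log m$ in Theorem 2 is necessary. *For $m=2^K$ there are $m$ points in the plane for which every deterministic method that learns $f$ only through calls needs at least $K$ calls in the worst case, even when $\delta(\alpha^*)=1$.* The construction is a resisting oracle in the manner of Nemirovski and Yudin (1983).

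Fix a $C^2$ function $\zeta$ that vanishes outside $[-1,1]$ and has $\zeta(t)=t$ for $|t|\le1/2$. Choose $0<\gamma<1/4$ with $4\gamma|\zeta''|\le1$. For signs $s_1,\dots,s_K$ put

$$r_j:=(\gamma/2)^j,\quad c_0:=0,\quad c_j:=c_{j-1}+s_j\gamma r_{j-1},\quad I_j:=[c_j-r_j,c_j+r_j],$$

$$\chi_k(t):=2t^2-\sum_{j=1}^k4s_j\gamma r_{j-1}^2\,\zeta\Big(\frac{t-c_{j-1}}{r_{j-1}}\Big).$$

The two possible intervals $I_j$ are disjoint and lie in the middle half of $I_{j-1}$. By induction, $\chi_k(t)=2(t-c_k)^2+\text{const}$ on $I_k$. The second derivative of the $j$-th summand has modulus at most 1 and vanishes outside $I_{j-1}\setminus I_j$. Hence $\chi_k''\ge3$.

Choose $\Gamma>\sup_t|\chi_K(t)-2t^2|$ for all sign choices. The function

$$f(t,y):=\max\{0,\ y+\chi_K(t)-t^2+\Gamma\}^2$$

is convex and differentiable. Let $\mathcal Z$ consist of the $2^K$ possible points $(c_K,c_K^2)$. On $\operatorname{co}\mathcal Z$ we have $y\ge t^2$, and $\chi_K+\Gamma>0$. So the unique minimizer is the point of $\mathcal Z$ that belongs to the signs used in $f$.

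The adversary fixes $s_k$ at the $k$-th call as follows.

* For a single point with abscissa $t$, it chooses $s_k$ so that $t\notin I_k$.
* On a line of slope $a$, it returns the minimizer whose abscissa solves $\chi_K'(t)-2t=-a$. The increasing function $\chi_k'(t)-2t$ maps $I_k$ onto $-2I_k$. It chooses $s_k$ so that $a/2\notin I_k$. Then the solution lies outside $I_k$, whatever the later signs are.
* For a vertical line or the whole plane, it chooses $s_k$ freely and returns a point with $y=-t^2-2\Gamma$. There $f$ and $\nabla f$ vanish.

These cases also show that $f$ attains its minimum on every affine subspace. Since $\chi_K=\chi_k$ outside $I_k$, no answer depends on the later signs. After $K-1$ calls the sign $s_K$, and with it the minimizer, is still undetermined.
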